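# Ratio and difference of $l_1$ and $l_2$ norms at arbitrary coherence: exact recovery and sharp sampling rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalties $l_1/l_2$ and $l_1-l_2$ are used on coherent dictionaries because they can succeed where $l_1$ minimization fails. We prove this advantage and determine its size. Both penalties recover sparse vectors with separated supports, exactly and stably, with no condition on the mutual coherence. For the difference, the dictionary and the signs are arbitrary. For the ratio, the coefficients and the Gram matrix are nonnegative. With $n$ columns and $s$ equal amplitudes, the worst dictionary requires at least $n-s$ Gaussian measurements for $l_1$, asymptotically $2s^{3/2}\log(n/s^{3/2})$ for the difference, and asymptotically $2s\log(n/s)$ for the ratio. For general amplitudes we find the threshold of the difference with its exact constant, and that of the ratio up to an absolute factor.

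**AMS subject classifications:** 94A12, 90C26, 60D05.

**Keywords and phrases:** ratio and difference of norms, coherent dictionary, exact recovery, sampling rate.

## 1. Introduction

Let $D\in\mathbb R^{N\times n}$ be a dictionary with unit columns $d_j$, no two of them parallel. We call $D$ *acute* if $\langle d_j,d_l\rangle\ge0$ for all $j,l$, as happens when its entries are nonnegative. A sparse vector $x_0$ is observed through $b=Ax_0$, where $A=\Phi D$ and $\Phi\in\mathbb R^{m\times N}$. We consider

$$\min_{x\ge0}R(x)\quad\text{subject to}\quad Ax=b, \tag{1.1}$$

with $R(x)=\|x\|_1$, $\|x\|_1/\|x\|_2$ or $\|x\|_1-\|x\|_2$. For the difference we also consider (1.1) without the sign constraint. A penalty *recovers* $x_0$ if $x_0$ is the unique global minimizer. We call $\Phi$ Gaussian if its entries are independent $N(0,1)$ variables.

Yin, Esser and Xin [18] showed by examples that the ratio and the difference can find sparse solutions that $l_1$ misses in coherent dictionaries. Their examples also suggested that the ratio is at least as good as the difference. Numerical evidence for these penalties is given in [6, 9, 12, 19]. The recovery theorems of [18] impose conditions on every competing vertex of the feasible set, and give no number of measurements.

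Later guarantees use restricted isometries of $A$ [19] or null space conditions [14, 17, 20]. For instance, the ratio recovers all $s$-sparse vectors if $\|k\|_1>3\sqrt s\|k\|_2$ on $\ker A\setminus\{0\}$ [17]. This condition already makes $l_1$ succeed, and restricted isometry is lost when two columns nearly coincide. To our knowledge, no earlier theorem gives either penalty a sampling rate of smaller order than that of $l_1$.

The closest work on coherent dictionaries concerns other methods. Band-excluded greedy algorithms locate a separated support up to its coherence bands [7]. Dictionary-dependent reweighting gives exact recovery when the columns form sufficiently tight clusters and $m$ is at least the total size of the active clusters [16]. Model-based algorithms take the support structure as an input [2]. The $l_1$-analysis method reconstructs signals rather than coefficients [4], and the sampling rate of $l_1$-synthesis depends on the dictionary [10].

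We assume only that the *cross-talk* $\delta$ between the coherence bands of different active columns is small. Inside a band, the columns may be arbitrarily many and arbitrarily close. For $s$ equal amplitudes the results are as follows.

| Penalty | Gaussian measurements for the worst dictionary with $\delta=0$ | Cross-talk tolerated in every dictionary |
|---|---|---|
| $l_1$ | at least $n-s$ | none |
| $l_1-l_2$ | $(2+o(1))\,s^{3/2}\log(n/s^{3/2})$ | order $s^{-1/4}$ |
| $l_1/l_2$ ($D$ acute) | $(2+o(1))\,s\log(n/s)$ | order $1$ |

Thus the ratio attains on the worst acute dictionary the rate that $l_1$ attains on an orthonormal basis.

Section 2 defines the cross-talk and gives examples, which contain all our lower bounds. Section 3 proves a deterministic inequality for every vector whose penalty does not exceed that of $x_0$. Section 4 derives stable recovery and the sampling rates from it. Section 5 discusses what remains open. The letters $c_0,C,C_0$ denote positive absolute constants.

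## 2. Examples of separated supports in coherent dictionaries

Let $S$ be the support of $x_0$, with $|S|=s\ge2$. Consider a partition of $\{1,\dots,n\}$ into cells $V_i$, $i\in S$, with $i\in V_i$. For $j\in V_i$ write

$$d_j=\alpha_jd_i+\sigma_jw_j,\qquad \alpha_j=\langle d_j,d_i\rangle,\quad \sigma_j=\sqrt{1-\alpha_j^2}.$$

For $j\ne i$ this defines a unit vector $w_j\perp d_i$. Put $w_i=d_i$. In the spirit of [7], the *band* of $i$ is $B_i=\{j\in V_i:|\alpha_j|\ge1/2\}$.

**Definition 2.1.** *The cross-talk $\delta$ of $S$ is the minimum over such partitions of*

$$\max_{i\in S}\ \max_{j\in V_i}\ \sum_{l\in S\setminus\{i\}}\ \max_{h\in B_l}|\langle w_j,w_h\rangle|. \tag{2.1}$$

*We fix a minimizing partition for each $S$, and call $S$ separated if $\delta=0$.*

Let $a=(|x_{0,i}|)_{i\in S}$ and $\rho=\|a\|_1/\|a\|_2$. Let $U=a_{\min}/a_{\max}$ be the uniformity of $x_0$, as in [18]. To the ratio and the difference we attach the numbers

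$$\begin{aligned}
&\kappa_r=\frac{\rho\,a_{\min}}{\|a\|_2}, &&\Gamma_r=\frac{s-\rho^2}{\kappa_r}, &&\omega_r=\frac{\delta}{U},\\
&\kappa_d=\frac{a_{\min}}{\|a\|_2}, &&\Gamma_d=\frac{s}{\kappa_d}, &&\omega_d=\frac{\delta}{\sqrt{\kappa_d}}.
\end{aligned}$$

We drop the subscript in statements about both penalties. Note that $U\le\kappa_r\le1$, $\Gamma_r\le s/U$ and $s^{3/2}\le\Gamma_d\le s^{3/2}/U$.

**Example 1: supports with small cross-talk.**

(a) Suppose the columns form mutually orthogonal groups, with arbitrary geometry inside each group. Any support with at most one column per group is separated. These are the intra-sparse vectors of [6, 18].

(b) Let the columns be arbitrary images, each supported on a set of diameter at most $\ell$. Suppose the active images are more than $3\ell$ apart. Each column meets the $\ell$-neighborhood of at most one active image. Assigning it to that cell, or arbitrarily if there is none, gives $\delta=0$.

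(c) Let $d_j=d(t_j)$ for any grid on the line, where $\langle d(t),d(t')\rangle=K(t-t')$ and $K(t)=e^{-t^2}$ or $(\sin t/t)^2$. Let the active points be at least $\ell$ apart, and use their Voronoi cells. Since $1-K(t)^2\ge\min(t^2,1)/C$, each $w_j$ is an integral of $d(t)$ and $d'(t)$, for $t$ between $t_i$ and $t_j$, against measures of bounded mass. The bands have bounded width, and $K,K',K''$ are $O((1+|t|)^{-2})$. So the terms of (2.1) are $O(|t_i-t_l|^{-2})$, and $\delta\le C/\ell^2$ however fine the grid is.

For the next two examples, let $x_0\ge0$, $S=\{1,\dots,s\}$ and $a_1=a_{\min}$. Choose unit vectors $w_j$, $j>s$, orthogonal to the coordinate vectors $e^1,\dots,e^s$, and set

$$d_i=e^i\quad(i\le s),\qquad d_j=\cos\theta\,e^1+\sin\theta\,w_j\quad(j>s). \tag{2.2}$$

Placing every $j>s$ in $V_1$ shows that $S$ is separated.

Let $F_\lambda(x)=\|x\|_1-\lambda\|x\|_2$. The inequality $R(x)<R(x_0)$ is equivalent to $F_\lambda(x)<F_\lambda(x_0)$, with $\lambda=0,1,\rho$ for $l_1$, the difference and the ratio respectively. Put $c=\lambda a/\|a\|_2$ and $v=\mathbf 1-c\in\operatorname{span}(e^1,\dots,e^s)$. Suppose that

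$$\sum_{j>s}\zeta_j\Phi w_j=\Phi v,\qquad \zeta\ge0,\qquad Z=\|\zeta\|_1. \tag{2.3}$$

Then the vector $k$ with $k_S=-v-Z\cot\theta\,e^1$ and $k_j=\zeta_j/\sin\theta$ for $j>s$ lies in $\ker A$. It is a feasible direction at $x_0$, and

$$F_\lambda'(x_0;k)=-\|v\|_2^2+Z\big(\tan\tfrac\theta2+c_1\cot\theta\big). \tag{2.4}$$

**Example 2: $l_1$ allows almost no compression.** Let the $w_j$, $j>s$, be the vertices of a regular simplex centered at the origin, and let $\theta\le\pi/4$. Then $D$ is acute. The nonnegative combinations of the $w_j$ fill a subspace of dimension $n-s-1$. For Gaussian $\Phi$ with $m\le n-s-1$, (2.3) therefore has a solution almost surely, and the solution does not depend on $\theta$. For $\lambda=0$, (2.4) equals $-s+Z\tan(\theta/2)$. So $l_1$ fails with probability tending to one as $\theta\to0$.

To find the limits of the other two penalties we need the size of $Z$.

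**Lemma 2.1.** *Let $\varphi_1,\dots,\varphi_q$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $u\neq0$ be independent of them. If $m\to\infty$ and $q/m\to\infty$, then with probability tending to one, $u=\sum_j\zeta_j\varphi_j$ for some $\zeta\ge0$ with*

$$\|\zeta\|_1=(1+o(1))\frac{\|u\|_2}{\sqrt{2\log(q/m)}}.$$

*Proof.* Condition on $u$, and let $\hat u=u/\|u\|_2$. Choose $\tau>0$ so that $[\tau,\tau+1]$ has standard Gaussian measure $4m/q$. Then $\tau\sim\sqrt{2\log(q/m)}$. With probability tending to one, there are $3m$ indices with $\langle\varphi_j,\hat u\rangle\in[\tau,\tau+1]$.

The components of these vectors orthogonal to $u$ are independent Gaussian vectors in dimension $m-1$. By Wendel's theorem [15], their convex hull misses the origin with probability $2^{1-3m}\sum_{l\le m-2}\binom{3m-1}{l}\to0$. Hence a convex combination of the $\varphi_j$ equals $\tau'\hat u$ with $\tau'\in[\tau,\tau+1]$. Rescaling it proves the claim. □

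**Example 3: limits of the ratio and the difference.** Take $w_j=e^j$ in (2.2), so that $D$ has nonnegative entries. Let $\lambda=1$ or $\rho$, so that $c_1=\kappa$. Suppose $s$, $\Gamma$ and $n/(\Gamma+s)$ tend to infinity. Fix $0<\eta<1$, and let $\Phi$ be Gaussian with

$$m=\lfloor2\eta\,\Gamma\log(n/\Gamma)\rfloor .$$

We have $\|v\|_2^2=s-2\lambda\rho+\lambda^2\sim\kappa\Gamma$. With probability tending to one, $\|\Phi v\|_2\sim\sqrt m\|v\|_2$, and Lemma 2.1 gives (2.3) with

$$Z\sim\sqrt{\eta\Gamma}\,\|v\|_2\sim\sqrt{\eta/\kappa}\,\|v\|_2^2 .$$

Choose $\tan\theta=\sqrt\kappa$. Put $t=a_1/(v_1+Z\cot\theta)$, $x=x_0+tk$ and $y=a-tv$. Then $x_1=0$ and $x_i=y_i$ for $2\le i\le s$. Since $tv_i\le tv_1\le a_1\le a_i$, we have $x\ge0$. Moreover $t\|v\|_2=o(a_1)$ and $y_1=tZ\cot\theta\le a_1=o(\|a\|_2)$. Thus

$$\lambda\|x\|_2\ge\lambda\sqrt{\|y\|_2^2-y_1^2}\ge\langle c,y\rangle-\big(\tfrac12+o(1)\big)\kappa\,tZ\cot\theta .$$

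Also $\|x\|_1=\langle\mathbf 1,y\rangle+tZ\tan(\theta/2)$, and $\tan(\theta/2)\le\sqrt\kappa/2$. It follows that

$$F_\lambda(x)-F_\lambda(x_0)\le t\big(-\|v\|_2^2+(1+o(1))Z\sqrt\kappa\big)=t\|v\|_2^2\big(\sqrt\eta-1+o(1)\big)<0 .$$

Recovery fails for this $m$, and hence for all smaller $m$. If $\eta<1/2$ and we take $\tan\theta=\sqrt{2\kappa}$ instead, then (2.4) is negative, so $x_0$ is not even a stationary point.

The ratio has a second obstruction. Let $D=I$, $\rho\to\infty$, $n/s\to\infty$ and $m=\lfloor2\eta\rho^2\log(n/\rho^2)\rfloor$. Apply Lemma 2.1 to $u=-\Phi e^n$ and the other columns of $\Phi$. It gives a kernel vector $k=e^n+\zeta\ge0$ with ratio at most $1+\|\zeta\|_1\sim\sqrt\eta\,\rho$. For large $t$, the vector $x_0+tk$ has a smaller ratio than $x_0$.

**Example 4: cross-talk without compression.** Let $\Phi=I$, $a=\mathbf 1$ and $\tan\theta=\delta_0\in(0,1)$. Adjoin to $e^1,\dots,e^s$ the columns

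$$d_\pm=\cos\theta\,e^1+\sin\theta\Big(\delta_0e^2\pm\sqrt{1-\delta_0^2}\,e^{s+1}\Big).$$

This dictionary is acute and $\delta\le\delta_0$. The relation $\frac12(d_++d_-)=\cos\theta\,e^1+\delta_0\sin\theta\,e^2$ gives a feasible direction along which $F_\lambda$ has derivative

$$1-(1-\lambda/\sqrt s)\sqrt{1+\delta_0^2}.$$

Hence $l_1$ fails for every $\delta_0>0$, and the difference fails when $\delta_0\ge3s^{-1/4}$.

The next two sections prove recovery results that match these examples.

## 3. Exact recovery theory

For the ratio we assume from now on that $D$ is acute and that all coefficient vectors are nonnegative. For the difference we assume neither. A *competitor* is any $x$ with $R(x)\le R(x_0)$. It need not satisfy $Ax=b$.

Given $x$, define $r$ and $z$ by

$$r=D(x-x_0),\qquad z_i=\sum_{j\in V_i}\alpha_jx_j-x_{0,i}\ \ (i\in S),\qquad z_j=\sigma_jx_j\ \ (j\notin S).$$

Then $r=\sum_jz_jw_j$, and $z=0$ only if $x=x_0$. The norm $\|z\|_1$ measures the amplitude error in each cell, together with the misplaced mass weighted by its displacement.

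**Definition 3.1.** *A selection $h$ chooses one index $h(i)\in B_i$ for each $i\in S$. Put $w^h_{h(i)}=w_{h(i)}$, and $w_j^h=w_j-\langle w_j,w_{h(i)}\rangle w_{h(i)}$ for the other $j\in V_i$. Let $K_h$ be the convex hull of $\pm w_1^h,\dots,\pm w_n^h$.*

Each $w_j^h$ has norm at most one and is a combination of at most three columns of $D$.

**Theorem 3.1.** *Suppose $\omega\le c_0$, and put*

$$M(x_0)=(1+C_0\omega)^2\big(\sqrt\Gamma+C_0\sqrt s\big)^2 .$$

*For every competitor $x$ there is a selection $h$ such that*

$$r\in\sqrt{M(x_0)}\,\|r\|_2\,K_h,\qquad \|z\|_1\le2\sqrt{M(x_0)}\,\|r\|_2. \tag{3.1}$$

*In particular, if $A=D$, the ratio recovers $x_0$ when $\delta\le c_0U$, and the difference recovers $x_0$ when $\delta\le c_0\sqrt{a_{\min}/\|a\|_2}$.*

Only the uniformity of $x_0$ enters, whereas [18, Theorem 3.2] involves that of every other vertex.

The idea is as follows. Tilting a mass $t$ through a small angle $\theta$ displaces the signal by about $t\theta$ and raises the $l_1$ norm by only $t\theta^2/2$. This is why $l_1$ fails in Example 2. If the mass is split off from the largest entry of its band, the $l_2$ term adds a cost of about $\kappa t/2$ or more, whatever the angle. The total cost is then at least $\sqrt\kappa\,t\theta$, which is linear in the displacement.

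We first set up the estimates common to both penalties. Dividing the mass into near and far parts is a device from super-resolution [5]. By changing signs of columns we may assume $x_{0,i}=a_i$. We also assume $\omega\le1$, so that $\delta\le\omega\le 1$. Put

$$u_j=\alpha_jx_j,\qquad \xi_j=|x_j|-u_j,\qquad E_i=\sum_{j\in V_i}\xi_j,\qquad E=\sum_{i\in S}E_i,$$

$$L=\|z\|_1,\qquad \Delta=(1+\delta)\sqrt s\,\|r\|_2+\delta L,\qquad \Delta'=\sqrt s\,\|r\|_2+\omega L .$$

Then $\xi_j\ge0$, $\Delta\le2\Delta'$, and

$$\sum_{j\in V_i}|x_j|=a_i+z_i+E_i,\qquad \sigma_j^2x_j^2\le2\xi_j|x_j|. \tag{3.2}$$

Let $J_i=\{j\in B_i:u_j\ge0\}$. Outside these sets, $|x_j|\le2\xi_j$. Let the *head* $h(i)$ maximize $|x_j|$ over $J_i$, with $h(i)=i$ if $J_i$ is empty. Define the *tail* and its two masses by

$$\mathcal T=\bigcup_{i\in S}J_i\setminus\{h(i)\},\qquad t=\sum_{j\in\mathcal T}|x_j|,\qquad T=\sum_{j\in\mathcal T}\sigma_j|x_j| .$$

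**Lemma 3.1.** *We have*

$$\|D_S^Tr\|_2\le(1+\delta)\|r\|_2,\qquad \|z_S-D_S^Tr\|_1\le\delta L,\qquad \|z_S\|_1\le\Delta. \tag{3.3}$$

*Moreover, there is $\Lambda\le T+2E+2\Delta$ with $r\in\Lambda K_h$ and $L\le2\Lambda$.*

*Proof.* For any selection $h$, put $f_i=\langle w_{h(i)},\sum_{j\in V_i}z_jw_j\rangle$. By (2.1),

$$\sum_i|f_i-\langle w_{h(i)},r\rangle|\le\delta L,$$

and the Gram matrix of the $w_{h(i)}$ has norm at most $1+\delta$. Hence $\sum_i|f_i|\le\Delta$. The selection $h(i)=i$ has $f_i=z_i$ and gives (3.3).

Now let $h$ select the heads. Then $r=\sum_if_iw_{h(i)}+\sum_{j\notin h(S)}z_jw_j^h$. Take $\Lambda=\sum_i|f_i|+\sum_{j\notin h(S)}|z_j|$. In the last sum, indices in $S$ contribute at most $\Delta$, other tail indices at most $T$, and the remaining indices at most $2E$. Finally, $|z_{h(i)}|\le|f_i|+\sum_{j\in V_i\setminus\{h(i)\}}|z_j|$, so $L\le2\Lambda$. □

Next we truncate $x$. In each cell, multiply the numbers $u_j^+=\max(u_j,0)$ by a common factor in $[0,1]$ to obtain numbers $p_j$ with sum

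$$\mu_i=\min\Big(a_i,\sum_{j\in V_i}u_j^+\Big).$$

Let $P_i=\mu_i^2-\sum_{j\in V_i}p_j^2$. This measures how much the mass of the cell is split.

**Lemma 3.2.** *We have $0\le a_i-\mu_i\le\max(-z_i,0)$ and $\sum_iP_i/a_i\ge t-E-\Delta$.*

*Proof.* The first claim follows from $\sum_{V_i}u_j=a_i+z_i$. Let $k$ maximize $p_j$ on $V_i$, and let $t_i$ be the part of $t$ in $V_i$. Since $P_i\ge\mu_i(\mu_i-p_k)$,

$$\frac{P_i}{a_i}\ge(\mu_i-p_k)-(a_i-\mu_i)\ge t_i-\sum_{j\in V_i}(|x_j|-p_j)-(a_i-\mu_i).$$

The second step uses $\sum_{j\in J_i\setminus\{k\}}|x_j|\ge t_i$. By (3.2), the right side equals $t_i-E_i-z_i-2(a_i-\mu_i)$, which is at least $t_i-E_i-|z_i|$. Now sum over $i$. □

For each penalty we shall show that every competitor satisfies

$$E\le C\Delta',\qquad T\le(1+\delta)\sqrt\Gamma\,\|r\|_2+C\Delta'. \tag{3.4}$$

### 3.1. Exact recovery by $l_1/l_2$

Let $Q(x)=\sum_{j\ne l}\langle d_j,d_l\rangle x_jx_l$, so that

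$$\|x\|_2^2=\|Dx\|_2^2-Q(x). \tag{3.5}$$

For a given signal $Dx$, a large $l_2$ norm therefore means little simultaneous use of coherent columns.

**Lemma 3.3.** *Every competitor for the ratio satisfies (3.4).*

*Proof.* Since $Q(x)\ge0$,

$$\|x\|_1\le\rho\|x\|_2\le\rho\,(\|r\|_2+2\|a\|_2).$$

If $\|r\|_2\ge\|a\|_2$, then $E,T\le\|x\|_1\le3\sqrt s\|r\|_2$ and we are done. So assume $\|r\|_2<\|a\|_2$. Put $\beta=\rho/\|a\|_2$ and $c=\beta a$. Then

$$\beta t\le3s,\qquad \kappa\le c_i\le\kappa/U,\qquad \|\mathbf 1-c\|_2^2=\kappa\Gamma .$$

*Step 1: a lower bound for $Q(x)$.* Let $Q_i=\sum_{j\ne l\in V_i}\langle d_j,d_l\rangle p_jp_l$ and $\psi_i=\sum_{j\in B_i}p_jd_j$. As $D$ is acute and $0\le p\le x$, we have $Q_i\ge0$ and

$$Q(x)\ge\sum_iQ_i+\sum_{i\ne l}\langle\psi_i,\psi_l\rangle .$$

Write $\psi_i-a_id_i=\sum_{j\in B_i}\nu_jw_j$. For $j\ne i$ we have $\nu_j=\sigma_jp_j\in[0,z_j]$, while

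$$|\nu_i|=(a_i-\mu_i)+\sum_{j\in V_i\setminus B_i}p_j+\sum_{j\in B_i}(1-\alpha_j)p_j\le\sum_{j\in V_i}|z_j|.$$

Here we used $p_j\le\alpha_jx_j\le\sigma_jx_j$ outside the band, and $1-\alpha_j\le\sigma_j$ inside it. Thus $\|\nu\|_1\le2L$.

The vector $\psi_l+a_ld_l$ is a combination of the $w_j$, $j\in B_l$, with coefficients of total size at most $3a_l$. By (2.1),

$$\Big|\sum_{i\ne l}\langle\psi_i,\psi_l\rangle-Q(x_0)\Big|=\Big|\sum_{i\ne l}\langle\psi_i-a_id_i,\psi_l+a_ld_l\rangle\Big|\le6\delta a_{\max}L .$$

Consequently

$$\tfrac\beta2\big(Q(x)-Q(x_0)\big)\ge\tfrac\beta2\sum_iQ_i-3\kappa\omega L. \tag{3.6}$$

*Step 2: the bound on $E$.* Since $x$ is a competitor,

$$\sum_{i\in S}z_i+E=\|x\|_1-\|a\|_1\le\rho(\|x\|_2-\|a\|_2)\le\tfrac\beta2\big(\|x\|_2^2-\|a\|_2^2\big).$$

By (3.5), the right side equals

$$\langle c,D_S^Tr\rangle+\tfrac\beta2\|r\|_2^2-\tfrac\beta2\big(Q(x)-Q(x_0)\big).$$

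Using (3.3), (3.6) and $\delta\le\kappa\omega$, we get

$$E+\tfrac\beta2\sum_iQ_i\le H+\tfrac\beta2\|r\|_2^2,\qquad H=(1+\delta)\sqrt{\kappa\Gamma}\,\|r\|_2+4\kappa\omega L. \tag{3.7}$$

Since $\kappa\Gamma\le s$ and $\beta\|r\|_2\le\sqrt s$, this gives $E\le4\Delta'$.

*Step 3: the bound on $T$.* For $j,l\in V_i$, the inequality $\|d_j-d_l\|_2^2\le2\|d_j-d_i\|_2^2+2\|d_l-d_i\|_2^2$ reads

$$\langle d_j,d_l\rangle\ge1-2(1-\alpha_j)-2(1-\alpha_l).$$

Hence $Q_i\ge P_i-4a_iE_i$, and Lemma 3.2 gives

$$\beta\sum_iQ_i\ge\kappa\sum_iQ_i/a_i\ge\kappa(t-5E-\Delta)\ge\kappa(t-22\Delta').$$

With $H'=H+11\kappa\Delta'$, (3.7) becomes $2E\le2H'-\kappa t+\beta\|r\|_2^2$. By (3.2) and the Cauchy–Schwarz inequality,

$$T^2\le2Et\le(2H'-\kappa t)t+\beta t\|r\|_2^2\le\frac{H'^2}{\kappa}+3s\|r\|_2^2 .$$

Taking square roots gives $T\le(1+\delta)\sqrt\Gamma\|r\|_2+17\Delta'$. □

For equal amplitudes a direct argument gives the sharp constant.

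**Lemma 3.4.** *If $\delta=0$ and $U=1$, every competitor for the ratio satisfies $\|z_{S^c}\|_1\le\sqrt s\,\|r\|_2$.*

*Proof.* The columns of $D_S$ are orthonormal and orthogonal to $r^\perp=\sum_{j\notin S}z_jw_j$. Put $y=a+z_S$. Apply the triangle inequality to the plane vectors $(\alpha_jx_j,\sigma_jx_j)$, and then use (3.5):

$$\langle\mathbf 1,y\rangle^2+\|z_{S^c}\|_1^2\le\|x\|_1^2\le s\|x\|_2^2\le s\big(\|y\|_2^2+\|r^\perp\|_2^2\big).$$

Since $a$ is constant,

$$s\|y\|_2^2-\langle\mathbf 1,y\rangle^2=s\min_\tau\|y-\tau\mathbf 1\|_2^2\le s\|z_S\|_2^2.$$

The claim follows from $\|r\|_2^2=\|z_S\|_2^2+\|r^\perp\|_2^2$. □

### 3.2. Exact recovery by $l_1-l_2$

Now $Q$ may have either sign. In its place we use the concavity of $F=F_1$ on the nonnegative orthant, as in [14, 18]. The form we need follows from the Cauchy–Schwarz inequality: for $y,y'\ge0$ with $y\ne0$,

$$F(y)-F(y')\ge\sum_j\Big(1-\frac{y_j}{\|y\|_2}\Big)(y_j-y_j'). \tag{3.8}$$

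**Lemma 3.5.** *Every competitor for the difference satisfies (3.4).*

*Proof.* We may assume $x\ne0$.

*Step 1: the bound on $E$.* Put $Y_i=\sum_{j\in V_i}|x_j|$ and $\gamma_i=Y_i/\|Y\|_2$. Then $F(x)=F(Y)+\|Y\|_2-\|x\|_2$. Apply (3.8) to $Y$ and $a$. Using (3.2), (3.3) and $F(x)\le F(a)$, we find

$$\big(\|Y\|_2-\|x\|_2\big)+\sum_i(1-\gamma_i)E_i\le\Delta. \tag{3.9}$$

All terms on the left are nonnegative. So the cells with $\gamma_i\le3/4$ contribute at most $4\Delta$ to $E$.

At most one cell $V_i$ has $\gamma_i>3/4$. If there is one, let $k$ maximize $|x_j|$ on it, and put $\tau=Y_i-|x_k|$. Since $\|Y\|_2^2-\|x\|_2^2\ge Y_i\tau$, (3.9) gives $\gamma_i\tau/2\le\Delta$, so $\tau\le3\Delta$. The indices in $V_i\setminus\{k\}$ therefore contribute at most $6\Delta$ to $E$. Also $u_k\ge z_i-\tau\ge-4\Delta$.

If $k\ne i$, expand

$$z_k=\langle w_k,r\rangle-\sum_{j\ne k}z_j\langle w_j,w_k\rangle .$$

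In this sum, the rest of $V_i$ contributes at most $\tau$, because $w_k\perp w_i$. The other bands contribute at most $\delta L$. The remaining indices have $|z_j|\le2\xi_j$ and contribute at most $8\Delta$. Hence $\sigma_k|x_k|\le12\Delta$, which is also true if $k=i$. It follows that $\xi_k\le\sigma_k|x_k|+|u_k|-u_k\le20\Delta$. Altogether, $E\le30\Delta$.

*Step 2: the cost of splitting.* Put $g_j=1-|x_j|/\|x\|_2$ and $E'=\sum_{j\in\mathcal T}g_j\xi_j$. We have $|x_j|\ge p_j$ for all $j$, and $|x_j|-p_j\ge\xi_j$ on $\mathcal T$. So (3.8) gives $F(x)\ge F(p)+E'$.

Furthermore, $\|p\|_1\ge\|a\|_1-\Delta$ and

$$\|p\|_2\le\Big(\|a\|_2^2-\sum_iP_i\Big)^{1/2}\le\|a\|_2-\frac\kappa2\sum_i\frac{P_i}{a_i}.$$

Together with Lemma 3.2 and $F(x)\le F(a)$, these inequalities give

$$E'+\tfrac\kappa2\,(t-31\Delta)\le\Delta. \tag{3.10}$$

*Step 3: the bound on $T$.* No tail entry exceeds its head in absolute value. Thus $g_j\ge1-1/\sqrt2>1/4$ on $\mathcal T$, and $\|Y\|_2^2\ge\|x\|_2^2+2\|x_{\mathcal T}\|_2^2$. Since $\sqrt{1+2q}\ge1+q/2$ for $0\le q\le1$, (3.9) yields $\|x_{\mathcal T}\|_2^2/\|x\|_2\le2\Delta$. Therefore

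$$t':=\sum_{j\in\mathcal T}\frac{|x_j|}{g_j}\le t+\frac{4\|x_{\mathcal T}\|_2^2}{\|x\|_2}\le t+8\Delta .$$

By (3.2), the Cauchy–Schwarz inequality and (3.10),

$$T\le\sqrt{2E't'}\le\frac{E'+\kappa t'/2}{\sqrt\kappa}\le\frac{\Delta}{\sqrt\kappa}+20\Delta .$$

Finally, $\Delta/\sqrt\kappa=(1+\delta)\sqrt\Gamma\|r\|_2+\omega L$. □

*Proof of Theorem 3.1.* For either penalty, Lemma 3.1 and (3.4) give

$$\Lambda\le(1+\omega)\sqrt\Gamma\,\|r\|_2+C\sqrt s\,\|r\|_2+2C\omega\Lambda .$$

If $c_0\le\min(1,1/(4C))$, the last term can be moved to the left. For a suitable $C_0$ this gives $\Lambda\le\sqrt{M(x_0)}\|r\|_2$, and (3.1) follows from Lemma 3.1. If $A=D$, a feasible competitor has $r=0$, so $z=0$ and $x=x_0$. □

## 4. Sampling rates and stability

Fix $D$, $s$ and $M\ge s$. Let $\mathcal X_M$ be the set of vectors $x_0$ with $s$ nonzero entries that satisfy the hypotheses of Theorem 3.1 with $M(x_0)\le M$.

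**Theorem 4.1.** *Suppose that one of the following holds.*

*(a) $\Phi$ is Gaussian, $t>0$, and*

$$\nu:=\sqrt{m-1}-\sqrt{2M\log(2+n/M)}-2\sqrt M-2\sqrt{s\log(en/s)}-t>0 .$$

*(b) $\frac12\|y\|_2^2\le\|\Phi y\|_2^2\le\frac32\|y\|_2^2$ for every combination $y$ of at most $3\lceil6M\rceil$ columns of $D$. In this case put $\nu=1/2$.*

*Then for all $x_0\in\mathcal X_M$, all $b$ with $\|Ax_0-b\|_2\le\varepsilon$, and all competitors $x$ with $\|Ax-b\|_2\le\varepsilon$,*

$$\|D(x-x_0)\|_2\le\frac{2\varepsilon}\nu,\qquad \|z\|_1\le\frac{4\sqrt M\,\varepsilon}{\nu}.$$

*In case (a) this holds with probability at least $1-e^{-t^2/2}$. Taking $\varepsilon=0$ shows that every $x_0\in\mathcal X_M$ is recovered.*

Condition (b) is the $D$-restricted isometry property of [4], which does not limit the coherence of $D$. Here it gives recovery of the coefficients themselves.

We use three standard facts. Let $g$ be a standard Gaussian vector, and let $W(K)=\mathbb E\sup_{r\in K}\langle g,r\rangle$.

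- If $f$ is 1-Lipschitz, then $\mathbb E\,e^{\theta(f(g)-\mathbb Ef(g))}\le e^{\theta^2/2}$ for all real $\theta$ [3].
- For any vectors $v_j$, $\mathbb P(|\langle g,v_j\rangle|\le\tau\text{ for all }j)\ge\prod_j\mathbb P(|\langle g,v_j\rangle|\le\tau)$ [13].
- If $K$ is a closed subset of the unit sphere and $\Phi$ is Gaussian, then $\min_{r\in K}\|\Phi r\|_2\ge\sqrt{m-1}-W(K)-t$ with probability at least $1-e^{-t^2/2}$ [8].

The use of the second fact to estimate polytopes goes back to Gluskin; see [1]. Let $\mathbb B$ be the Euclidean unit ball.

**Lemma 4.1.** *For every selection $h$,*

$$W(\sqrt MK_h\cap\mathbb B)\le\sqrt{2M\log(2+n/M)}+2\sqrt M .$$

*Proof.* Put $\tau=\sqrt{2\log(2+n/M)}$. Let $f$ be the distance to the set $\{y:|\langle y,w_j^h\rangle|\le\tau\text{ for all }j\}$. The vector $g$ violates each constraint with probability at most $e^{-\tau^2/2}\le\min(1/2,M/n)$. The first two facts give

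$$e^{-2M}\le\mathbb P(f(g)=0)\le e^{-(\mathbb Ef(g))^2/2},$$

so $\mathbb Ef(g)\le2\sqrt M$. For $r\in\sqrt MK_h\cap\mathbb B$ we have $\langle g,r\rangle\le\tau\sqrt M+f(g)$. □

*Proof of Theorem 4.1.* We have $\|\Phi r\|_2\le2\varepsilon$. By (3.1), it suffices to show that $\|\Phi r\|_2\ge\nu$ for every unit vector $r$ in any of the sets $\sqrt MK_h$.

(a) The bands of a support are disjoint, so there are at most $\binom ns(n/s)^s\le(en/s)^{2s}$ pairs $(S,h)$. Each supremum in Lemma 4.1 is a 1-Lipschitz function of $g$. By the first fact, passing to the union of these sets adds at most $2\sqrt{s\log(en/s)}$ to the bound on $W$. The third fact completes the argument.

(b) We use Maurey's sampling argument, as in the transfer principle of [11]. Write $r=\mathbb EX$, where $X$ takes values among the vectors $\pm\sqrt Mw_j^h$. Let $\bar X$ be the average of $k=\lceil6M\rceil$ independent copies of $X$. It is a combination of at most $3k$ columns, so

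$$\tfrac12\le\tfrac12\mathbb E\|\bar X\|_2^2\le\mathbb E\|\Phi\bar X\|_2^2\le\|\Phi r\|_2^2+\frac{3M}{2k}\le\|\Phi r\|_2^2+\tfrac14 .\qquad\square$$

We can now compare the three penalties. Fix $n$ and the amplitudes $a$. Consider all acute dictionaries with $n$ columns, and all $x_0\ge0$ with amplitudes $a$ on a separated support. Let $m_1$, $m_d$ and $m_r$ be the least numbers of Gaussian measurements with which $l_1$, the difference and the ratio recover $x_0$ with probability at least $1/2$ in each such instance.

**Theorem 4.2.** *We have $m_1\ge n-s$. Suppose that $s\to\infty$ and $n/(\Gamma+s)\to\infty$ for the penalty concerned. Then*

$$m_d=(2+o(1))\,\Gamma_d\log\frac n{\Gamma_d},\qquad \Gamma_d=\frac{s\,\|a\|_2}{a_{\min}},$$

*and the same formula holds if arbitrary dictionaries and signs are admitted. Up to absolute factors,*

$$m_r\asymp(\Gamma_r+s)\log\frac n{\Gamma_r+s}.$$

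*Moreover, $m_r=(2+o(1))\Gamma_r\log(n/\Gamma_r)$ if $\Gamma_r/s\to\infty$, and $m_r=(2+o(1))s\log(n/s)$ if the amplitudes are equal.*

*Proof.* Example 2 gives the bound on $m_1$.

For the upper bounds, apply Theorem 4.1(a) with $M=(\sqrt\Gamma+C_0\sqrt s)^2$ and $t=\sqrt s$. As $M\mapsto M\log(2+n/M)$ is increasing, a constant multiple of $(\Gamma+s)\log(n/(\Gamma+s))$ measurements suffices.

Suppose $\Gamma/s\to\infty$, which always holds for the difference. Then $M\sim\Gamma$ and

$$s\log(en/s)=s\log(en/\Gamma)+s\log(\Gamma/s)=o\big(\Gamma\log(n/\Gamma)\big).$$

So $(2+o(1))\Gamma\log(n/\Gamma)$ measurements suffice. Example 3 gives the matching lower bound. Its competitor remains feasible when the sign constraint is removed.

For the ratio, $\Gamma_r\ge s-\rho^2$, and hence $\max(\Gamma_r,\rho^2)\ge(\Gamma_r+s)/3$. Use the first obstruction of Example 3 when $\Gamma_r\ge\rho^2$, and the second otherwise. This gives the lower bound of the stated order.

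For equal amplitudes $\rho^2=s$, and the second obstruction gives $m_r\ge(2-o(1))s\log(n/s)$. Conversely, fix $S$ and take $h(i)=i$. By Lemma 3.4, a competitor $x\ne x_0$ has $r\ne0$, and

$$\frac r{\|r\|_2}\in(\operatorname{range}D_S\cap\mathbb B)+(\sqrt sK_h\cap\mathbb B).$$

By Lemma 4.1, this set has $W\le\sqrt{2s\log(2+n/s)}+3\sqrt s$. The third Gaussian fact gives the matching upper bound. □

In the asymptotic statements, the proof gives success with probability tending to one above the upper bounds, and failure with probability tending to one below the lower bounds. For the difference, the upper bound holds for all separated supports and signs at once. So recovering all of them costs asymptotically no more than recovering the worst single one.

## 5. Discussion and conclusion

The ordering of $l_1$, the difference and the ratio suggested in [18] holds for separated supports in the worst coherent dictionary, and the gaps are large. At bounded dynamic range the three penalties need about $n$, $s^{3/2}$ and $s$ measurements, up to logarithms. The ratio does better than the difference because its weight on the $l_2$ norm is $\rho$ rather than $1$, so splitting mass among similar columns costs $\rho$ times as much.

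Neither sign assumption for the ratio can simply be dropped. Any three dependent columns give a kernel vector with ratio at most $\sqrt3$. If signed coefficients are allowed, adding a large multiple of it defeats every $x_0$ with $\rho>\sqrt3$. Three coplanar columns at mutual angles $2\pi/3$ do the same with nonnegative coefficients.

Our thresholds concern the worst dictionary, and on a particular one $l_1$ may do well. The exact constant for the ratio remains undetermined when the amplitudes are unequal and $\Gamma_r=O(s)$. Finally, the positive results concern global minimizers and, more generally, feasible points whose penalty is at most that of $x_0$. We do not prove that the sequentially convex algorithms of [6, 18] reach such points.
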